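# Simultaneous Approximation by ReLU Networks on Manifolds: Undecidability and a Local Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous approximation of a function and its derivatives up to order $s\ge2$ is usually studied with smooth activations, because a ReLU network has zero Hessian. This reason does not apply on a curved submanifold. We ask on which embedded manifolds $\mathcal M^d$ plain ReLU networks are dense in $\mathcal W^s_p(\mathcal M^d)$, and we prove that the question is undecidable for every integer $s\ge2$ and every $1\le p<\infty$. From any integer polynomial $F$ we construct an analytically embedded torus on which the closure of the ReLU networks has codimension exactly twice the number of integer zeros of $F$. For $s\ge3$ the torus is flat and is embedded by finitely many Fourier features. In particular, the Riemann hypothesis is equivalent to the universal approximation property of one such set of features. The obstruction is global, since on these tori the networks are dense near every point. We also solve the local problem on analytic surfaces. Near almost every point, either the networks are dense or they all satisfy a common linear partial differential equation, and a linear dependence among tangent hyperplanes decides which case occurs.

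## 1 Introduction

Neural solvers for partial differential equations (PDEs) require networks that approximate derivatives as well as function values. For smooth activations, density in Sobolev spaces is classical [1]. For the ReLU activation $\sigma(t)=\max\{t,0\}$, optimal rates are known for function values [2, 3], and derivative estimates are available up to order one, both on cubes [4] and on manifolds [5]. Results of higher order use powers of ReLU in some or all layers [6, 7]. On a Euclidean domain this change is necessary, because ReLU networks are piecewise affine [8].

Zhou and Shi [9] developed the higher-order theory on compact manifolds. They showed that constant-depth $\mathrm{ReLU}^{k-1}$ networks approximate $\mathcal W^k_p(\mathcal M^d)$ in the $\mathcal W^s_p$ norm at a rate governed by the intrinsic dimension, and they later treated convolutional networks [10]. They set plain ReLU aside because its higher derivatives vanish, and their experiments on the sphere and the torus of revolution support that choice.

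However, only the ambient derivatives vanish. On the parabola $\{(t,t^2):|t|\le1\}$, the ReLU network $\sigma(t+t^2)-\sigma(t)$ equals the $C^1$ function $\sigma(t)^2$. Quadratic inputs have been used in a similar way to represent piecewise quadratic functions [11]. The common practice of feeding Fourier features to a ReLU network [12] likewise places the input on a curved submanifold. This raises a question: *on which embedded manifolds can the higher-order activation of [9] be replaced by ReLU without losing density in $\mathcal W^s_p$?*

We show that no algorithm answers this question, even for tori with explicit embeddings. On the tori that we construct, the networks approximate every Fourier mode except those whose frequency solves a prescribed Diophantine system. Hilbert's tenth problem [13] has been transferred to differential equations before [14], and it is elementary that a constant-coefficient operator on the torus has dense range exactly when its symbol has no integer zero. Our problem contains no operator, and the depth, the width and the positions of the kinks are unrestricted. The main task is to make the embedding alone impose the equations on every sufficiently smooth network. To our knowledge, this is the first undecidability result for the universal approximation property of ReLU networks.

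We then give a necessary and sufficient condition for local density near almost every point of an analytic surface. It is a version of the conformality condition at a vertex of a bivariate spline [15]. That condition has been used to count splines on a fixed mesh, including meshes with curved edges [16], and density of smooth splines has been studied on fixed lattices [17]. Here the pieces come from an arbitrary analytic embedding and the mesh is free.

Section 2 fixes notation. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Section 5, with auxiliary lemmas in the Appendix.

## 2 Preliminaries

Throughout, $\mathcal M^d\subset\mathbb R^D$ is a compact, connected, real-analytic submanifold without boundary, $s\ge2$ is an integer, and $1\le p<\infty$.

### 2.1 Sobolev Spaces and Fourier Embeddings

For open $U\subset\mathcal M^d$, the space $\mathcal W^s_p(U)$ consists of the real functions whose weak derivatives up to order $s$ lie in $L_p(U)$.

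Let $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. A *frequency set* is a finite set $\Lambda=-\Lambda\subset\mathbb Z^d\setminus\{0\}$ containing the unit vectors $e_1,\dots,e_d$. We denote by $\mathcal M_\Lambda$ the image of $\mathbb T^d$ under

$$
x\mapsto\rho(x)\,\big(\cos\lambda\cdot x,\ \sin\lambda\cdot x\big)_{\lambda\in\Lambda},\qquad
\rho(x)=\begin{cases}1,&s\ge3,\\ e^{\cos x_1},&s=2.\end{cases}
$$

This map is an analytic embedding, and we use it to identify $\mathcal M_\Lambda$ with $\mathbb T^d$. For $s\ge3$ it is the usual Fourier feature map, and the induced metric is flat. Fourier coefficients are written $\widehat f(\xi)$.

### 2.2 ReLU Networks

Let $\mathcal N$ be the class of ReLU networks on $\mathbb R^D$ of arbitrary depth and width, restricted to $\mathcal M^d$. It is a vector space closed under maxima. Let $V\subset\mathcal N$ be the space of restrictions of affine functions. Define

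$$
\mathcal N^s_p(U)=\text{the closure in }\mathcal W^s_p(U)\text{ of }\{u|_U:\ u\in\mathcal N,\ u|_U\in\mathcal W^s_p(U)\}.
$$

We call $\mathcal M^d$ *$\mathcal W^s_p$-universal* if $\mathcal N^s_p(\mathcal M^d)=\mathcal W^s_p(\mathcal M^d)$.

A function *vanishes to order $r$* on a set if all its derivatives of order less than $r$, including order zero, vanish there.

**Definition 1.** A *crease* is a pair $(\Gamma,\ell)$, where $\Gamma\subset\mathcal M^d$ is a connected piece of a $C^1$ hypersurface and $\ell\in V\setminus\{0\}$ vanishes to order $s$ on $\Gamma$. If $d=2$, a point $x$ is a *junction* if there are creases $(\Gamma_1,\ell_1),\dots,(\Gamma_r,\ell_r)$ through $x$, with $r\ge2$ and with distinct tangent lines at $x$, such that $\ell_1+\dots+\ell_r=0$.

For $s=2$, a crease is a hypersurface along which a single hyperplane is tangent to $\mathcal M^d$. A network in $\mathcal W^s_p$ can change its affine piece only across creases (Lemma 6).

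## 3 Main Results

**Global approximation.** Our first theorem determines the closure of the networks on a family of tori.

**Theorem 1.** *Let $s\ge2$. From a polynomial $F\in\mathbb Z[n_1,\dots,n_m]$ one can compute a dimension $d$ and a frequency set $\Lambda\subset\mathbb Z^d$ with the following properties for all $1\le p<\infty$.*

*(i) There is a set $\mathcal Z=-\mathcal Z\subset\mathbb Z^d\setminus\{0\}$ such that*

$$
\mathcal N^s_p(\mathcal M_\Lambda)=\big\{f\in\mathcal W^s_p(\mathcal M_\Lambda):\ \widehat{f/\rho}\,(\xi)=0\text{ for all }\xi\in\mathcal Z\big\},
$$

*and*

$$
\operatorname{codim}\mathcal N^s_p(\mathcal M_\Lambda)=\#\mathcal Z=2\,\#\{n\in\mathbb Z^m:F(n)=0\}.
$$

*(ii) $\mathcal N^s_p(U)=\mathcal W^s_p(U)$ for every ball $U\subset\mathbb T^d$ of radius less than $\pi$.*

*(iii) The numbers $d$ and $\#\Lambda$ are bounded in terms of $s$, $m$ and $\deg F$.*

**Corollary 1.** *Fix $s\ge2$ and $1\le p<\infty$. No algorithm decides from $\Lambda$ whether $\mathcal M_\Lambda$ is $\mathcal W^s_p$-universal, even if $d$ and $\#\Lambda$ are bounded by a suitable constant. Moreover, there is a frequency set $\Lambda$ such that $\mathcal M_\Lambda$ is $\mathcal W^s_p$-universal if and only if the Riemann hypothesis holds.*

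*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [13], there is an integer polynomial $G(a,n_1,\dots,n_m)$ for which the set of integers $a$ such that $G(a,\cdot)$ has an integer zero is not computable. By [18], one can write down an integer polynomial that has no integer zero exactly when the Riemann hypothesis holds. Apply Theorem 1 to these polynomials. ∎

**Remark 1.** Taking $F=n_1^2+1$ gives a manifold on which plain ReLU networks approximate all derivatives up to order $s$. Taking $F=n_1$ gives one on which they miss exactly one sine and one cosine. Every even codimension occurs, as does infinite codimension. In contrast, $\mathrm{ReLU}^{k-1}$ networks with $k>s$ are dense on all of these manifolds by [9].

**Remark 2.** The missing modes are missed at every depth and width. The other modes are approximated by networks whose depth depends only on $d$ and $s$. By rescaling and duplicating neurons, their weights can be placed in $[-1,1]$. Theorem 1 therefore also holds under the constant-depth and bounded-weight constraints of [9].

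**Local approximation.** Part (ii) of Theorem 1 shows that local and global density are different questions. On surfaces, the local question has a geometric answer.

**Theorem 2.** *Let $d=2$ and $s\ge2$. For almost every $x\in\mathcal M^2$ the following holds.*

*(a) If $x$ is a junction, then $x$ has a neighborhood $U$ with $\mathcal N^s_p(U)=\mathcal W^s_p(U)$ for all $1\le p<\infty$.*

*(b) If $x$ is not a junction, then there is a nonzero linear differential operator $P$, with analytic coefficients on a connected neighborhood $U$ of $x$, such that $Pf=0$ for every nonempty open $U'\subset U$, every $p$ and every $f\in\mathcal N^s_p(U')$. In particular, $\mathcal N^s_p(U')\ne\mathcal W^s_p(U')$.*

**Remark 3.** On a surface in $\mathbb R^3$ the Gauss map is constant along a crease, so the Gauss curvature vanishes there. The sphere and the torus of revolution tested in [9] therefore fall under (b) almost everywhere.

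Now take $s=2$ and embed the flat torus by the unweighted Fourier features with frequencies $e_1,e_2,e_1\pm e_2$. The function $\ell=(1-\cos(x_1-a_1))(1-\cos(x_2-a_2))$ lies in $V$ and vanishes to order two on both coordinate circles through $a$. Assigning $\ell$ to one circle and $-\ell$ to the other shows that every point is a junction.

## 4 Discussion

With a sufficiently smooth activation, density in $\mathcal W^s_p(\mathcal M^d)$ holds for every embedding. With ReLU, Theorem 1 shows that it can depend on the arithmetic of the embedding. The higher-order activation in [9] thus provides a guarantee that, for ReLU, no computable test on the embedding can characterize.

Several cases remain open. For $s=2$ our tori carry the weight $\rho$. Without it, each function $1-\cos(\lambda\cdot x-a)$ produces additional creases, and we do not know whether universality is decidable for unweighted Fourier features at $s=2$. The dimension in Corollary 1 is large, and we have not tried to minimize it. Theorem 2 is restricted to surfaces, and we do not know whether the alternative between local density and a common PDE holds in every dimension.

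## 5 Proof of Main Results

### 5.1 Global Approximation

**Proof sketch of Theorem 1.** We rewrite $F=0$ as a system of equations in three unknowns each. To each equation we attach a rectangular grid of frequencies, from which we delete the points that solve the equation. The grids are placed in general position, which forces all creases to be parallel to coordinate hyperplanes. The contribution of one grid to $\widehat{u/\rho}(\xi)$ is then a rational expression in $\xi$, and the deleted points force its numerator to be a multiple of the equation.

#### 5.1.1 A Normal Form for Diophantine Equations

We use two types of equations, each in three distinct unknowns:

$$
\text{(L)}\quad aX_i+X_j+X_k=0\quad(a\in\mathbb Z\setminus\{0\}),\qquad\qquad
\text{(Q)}\quad X_iX_j+X_jX_k+X_kX_i+1=0 .
$$

Both have solution sets invariant under $X\mapsto-X$.

**Lemma 1.** *From $F$ one can compute a system of such equations in unknowns $X_1,\dots,X_d$ and a set $W\subset\{1,\dots,d\}$ with these properties.*

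*(i) The unknowns indexed by $W$ occur only in equations of type (L), with coefficient $1$.*

*(ii) The set $\mathcal X$ of rational solutions with $3X_i\in\mathbb Z$ for all $i\in W$ has $2\#\{n\in\mathbb Z^m:F(n)=0\}$ elements. Each of them lies in $\mathbb Z^d$ and has at least two nonzero coordinates.*

*(iii) The numbers of unknowns and equations are bounded in terms of $m$ and $\deg F$.*

*Proof.* Take four unknowns and require the sum of any three to vanish. This forces all four to be zero. Using these zeros, equations of type (L) define a new unknown as the negative of an old one, as a sum of two, or as an integer multiple of one. In the last case we apply the coefficient to a fresh copy. We can therefore impose any homogeneous linear relation with integer coefficients.

Given unknowns $A,B,C$, introduce fresh unknowns equal to $A-C$, $B-C$ and $C$, and impose (Q) on them. This is equivalent to

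$$AB=C^2-1.$$

With $A=B=0$ we obtain an unknown $E$ satisfying $E^2=1$. By symmetry, the solutions with $E=-1$ are the negatives of those with $E=1$, so assume $E=1$.

The choice $A=E$, $B=Y-E$ imposes $Y=C^2$. Products are obtained from $2CC'=(C+C')^2-C^2-C'^2$. We can thus introduce unknowns $N_1,\dots,N_m$ and their squares, and impose $F(N_1,\dots,N_m)=0$. All other unknowns are determined by the $N_j$, and they are integers when the $N_j$ are.

Let $W$ index the $N_j$ and their squares. If $3N_j$ and $3N_j^2$ are integers, then so is $N_j$. Finally, $E$ and its copy are nonzero. ∎

#### 5.1.2 Construction of the Frequency Set

Take parameters $\alpha,\beta,\gamma$ and $\tau=(\tau_1,\tau_2,\tau_3)$ with $\tau_1+\tau_2+\tau_3=0$. Consider the seven points $\tau+(x,y,-x-y)$, where $(x,y)$ runs through

$$
(0,0),\ (\alpha,0),\ (0,\beta),\ (\alpha,\beta),\ (\gamma,-\gamma),\ (\gamma,\beta-\gamma),\ (\alpha+\beta+\gamma,-\gamma).
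$$

Each coordinate of these points takes only four values:

$$
\tau_1+\{0,\alpha,\gamma,\alpha+\beta+\gamma\},\qquad \tau_2+\{0,\beta,-\gamma,\beta-\gamma\},\qquad \tau_3+\{0,-\alpha,-\beta,-\alpha-\beta\}.\tag{5.1}
$$

For an equation of type (L), divide the first coordinate by $a$. This gives seven solutions of the equation.

For type (Q), read the same formulas multiplicatively, so that the three coordinates of each point have product one. Then apply the involution $T\mapsto(T+1)/(T-1)$ to each coordinate. This gives seven solutions, because

$$
(x+1)(y+1)(z+1)-(x-1)(y-1)(z-1)=2(xy+yz+zx+1).
$$

Call a polynomial *multi-affine* if it has degree at most one in each variable.

**Lemma 2.** *For parameters outside a proper algebraic set, every multi-affine polynomial in three variables that vanishes at the seven points is a constant multiple of the left side of the equation.*

*Proof.* Multi-affine polynomials form a space of dimension eight. It suffices to find one choice of parameters for which the $7\times8$ evaluation matrix has rank seven.

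For type (L), the rank is unchanged by scaling and translating coordinates. So take $a=1$, $\tau=0$ and $(\alpha,\beta,\gamma)=(1,2,3)$. On the plane $z=-x-y$, the multi-affine polynomials span the quadratics in $x,y$ together with $xy(x+y)$. Those vanishing at the first four points are spanned by $x(x-1)$, $y(y-2)$ and $xy(x+y-3)$. At the last three points these take the values

$$(6,15,27),\qquad(6,3,3),\qquad(30,15,0).$$

The determinant is $1080\ne0$, so the rank is seven.

For type (Q), take an additive configuration of rank seven whose coordinates $x_k$ are all nonzero. Replace each parameter $\theta$ by $e^{2\varepsilon\theta}$. The new points have coordinates $\coth(\varepsilon x_k)$. After rows and columns are scaled, the rows of the evaluation matrix are $\bigotimes_{k=1}^3(\varepsilon^{-1}\tanh(\varepsilon x_k),1)$. As $\varepsilon\to0$ they converge to the rows of the additive matrix. Hence the rank is seven for small $\varepsilon$. ∎

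Give each equation $g$ of Lemma 1 its own independent parameters. Define sets $B_{g,i}$, $1\le i\le d$, as follows.

- If $X_i$ occurs in $g$, then $B_{g,i}$ consists of the four values taken by that coordinate at the seven points, together with $s-2$ new free parameters.
- Otherwise $B_{g,i}$ consists of $s+1$ new free parameters.

We call each set of four values a *block*, and regard each free parameter as a block with one element. Let $\kappa$ be a positive integer. Put $\delta_i=1/3$ for $i\in W$ and $\delta_i=1/\kappa$ otherwise, and set

$$
S_i=\{0,\pm\delta_i\}\cup\bigcup_g\big(B_{g,i}\cup-B_{g,i}\big).\tag{5.2}
$$

Let $N$ be the largest number of elements listed in any $S_i$. Two subsets of $\mathbb R$ are *similar* if an invertible affine map takes one onto the other. A three-element set is *central* if it has the form $\{-t,0,t\}$.

**Lemma 3.** *One can compute rational parameters and an integer $\kappa$ such that:*

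*(G1) the conclusion of Lemma 2 holds for every equation;*

*(G2) the elements listed in (5.2) are distinct and lie in $\delta_i\mathbb Z$, and no element of any $B_{g,i}$ is an integer;*

*(G3) no non-central three-element subset of $S_i$ is similar to a subset of $S_j$ with $j\ne i$, or to a subset of $\{0,1,\dots,N\}$.*

*Proof.* Set $\kappa=1$ for now, and regard the elements of $S_i$ as rational functions of the parameters. As such they are distinct. The *shape* of an ordered triple $(a,b,c)$ is $(b-c)/(a-c)$. Two triples are similar exactly when they have the same shape in some ordering. We show that the shape of a non-central triple $T\subset S_i$ is a nonconstant function, different from the shape of every triple in $S_j$, $j\neq i$.

Each block of $S_i$ can be moved, along with its negative, while the rest of $S_i$ and all of $S_j$ stay fixed. For a one-element block this is clear. For a four-element block, change its component of $\tau$, and compensate in a component that belongs to neither $X_i$ nor $X_j$.

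Call $T$ *linear* if $T$ or $-T$ lies in a four-element block of type (L). We claim that if $T$ is not linear, then one of these motions changes its shape. This is clear for $T=\{a,-a,\pm\delta_i\}$. Otherwise $T$ contains a nonconstant element $a$ with $-a\notin T$, and we move the block that contains $a$ or $-a$.

- Suppose the block has one element or is of type (Q). Then we can send $a$ to infinity while the other two elements of $T$ stay bounded. The shape tends to zero but is not zero, so it changes.
- Suppose the block is of type (L). After normalization, the elements of $T$ move with velocities in $\{1,0,-1\}$. These are not all equal, since $T$ is not linear. The shape is constant only if the velocities are an affine function of the positions. They would then be $1,0,-1$, and the stationary element would be the mean of the other two. That mean is a nonzero linear form in the parameters $\alpha,\beta,\gamma$ of the block, whereas the stationary element does not involve these parameters. This is impossible.

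The claim settles every comparison involving a non-central triple that is not linear. Central triples have constant shape, so it remains to consider linear triples.

The shape of a linear triple is a quotient of two independent linear forms in $\alpha,\beta,\gamma$. It is nonconstant, and it determines the plane spanned by the two forms. For the first block in (5.1) the possible planes are

$$
\langle\alpha,\gamma\rangle,\quad\langle\alpha,\beta+\gamma\rangle,\quad\langle\gamma,\alpha+\beta\rangle,\quad\langle\alpha+\beta,\beta+\gamma\rangle.
$$

For the second block the plane is $\langle\beta,\gamma\rangle$, and for the third it is $\langle\alpha,\beta\rangle$. These planes are all different, and different equations use different parameters. So linear triples in $S_i$ and $S_j$ have different shapes.

Consequently (G1), (G3) and distinctness hold whenever finitely many nonzero rational functions do not vanish. Choose the parameters from the following Zariski dense set:

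- free parameters in $\frac13+\mathbb Z$;
- for type (L), $\alpha,\beta,\gamma\in\mathbb Z$ and $\tau_1,\tau_2\in\frac13+\mathbb Z$, which gives $\tau_3\in\frac13+\mathbb Z$;
- for type (Q), rational parameters for which none of the twelve values is an integer.

Then no element of $B_{g,i}$ is an integer, and $S_i\subset\frac13\mathbb Z$ for $i\in W$ by Lemma 1(i). With these parameters fixed, the nonvanishing conditions are rational in $\kappa$ and hold at $\kappa=1$. They therefore hold for all but finitely many $\kappa$. Choose such a $\kappa$ divisible by all denominators.

Conditions (G1)–(G3) can be checked in finite time for given rational data, so an exhaustive search terminates. ∎

From now on we multiply $S_i$ and $B_{g,i}$ by $\delta_i^{-1}$, so that they are sets of integers. Let $q_g(\xi)$ be the left side of equation $g$ at $X=(\delta_1\xi_1,\dots,\delta_d\xi_d)$. Define

$$
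B_g=\prod_{i=1}^dB_{g,i},\qquad \Lambda_g=\{\lambda\in B_g:q_g(\lambda)\ne0\},
$$

$$
\Lambda=\{\pm e_1,\dots,\pm e_d\}\cup\bigcup_g(\Lambda_g\cup-\Lambda_g),\qquad
\mathcal Z=\{\xi\in\mathbb Z^d:q_g(\xi)=0\text{ for all }g\}.
$$

The map $\xi\mapsto(\delta_i\xi_i)_i$ is a bijection from $\mathcal Z$ onto $\mathcal X$. Since $\mathcal X\subset\mathbb Z^d$, condition (G2) gives

$$
\pm\xi_i\notin B_{g,i}\qquad\text{for all }\xi\in\mathcal Z\text{ and all }g,i.\tag{5.3}
$$

On $\mathcal M_\Lambda$, each element of $V$ is uniquely $c+\rho b$, with $c\in\mathbb R$ and $b$ a real trigonometric polynomial with frequencies in $\Lambda$.

#### 5.1.3 Classification of the Creases

We use the following fact, known as Hajós's lemma. A nonzero polynomial in one variable with a nonzero root of multiplicity $r$ has at least $r+1$ terms. It follows from the invertibility of Vandermonde matrices.

**Lemma 4.** *Let $(\Gamma,\ell)$ be a crease of $\mathcal M_\Lambda$, with $\ell=c+\rho b$. Then some coordinate $x_i$ is constant on $\Gamma$. If $s=2$ and $c\ne0$, then $x_1$ is constant on $\Gamma$.*

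*Proof.* First let $s=2$ and $c\ne0$. On $\Gamma$ we have $b=-ce^{-\cos x_1}$ and $\partial_2b=\dots=\partial_db=0$. The planar set

$$\{(\cos x_1,b(x)):\ \partial_2b(x)=\dots=\partial_db(x)=0\}$$

is semialgebraic, and its vertical sections are null by Sard's theorem. It therefore lies in an algebraic curve and contains no arc of the graph of $-ce^{-t}$. Hence $x_1$ is constant on $\Gamma$.

In the remaining cases, $\ell/\rho$ is a nonzero trigonometric polynomial. If $s\ge3$, put $r=3$ and $S_i'=S_i$. If $s=2$, put $r=2$ and $S_i'=S_i\setminus\{0\}$. Then $\ell/\rho$ has frequencies in $\prod_iS_i'$ and vanishes to order $r$ on $\Gamma$. Any $r+1$ elements of $S_i'$ include a non-central triple. By (G3),

$$
\text{no }(r+1)\text{-element subset of }S_i'\text{ is similar to a subset of }S_j'\ (j\ne i)\text{ or of }\{0,\dots,N\}.\tag{5.4}
$$

Suppose that no coordinate is constant on $\Gamma$. Then at some point the normal has two nonzero components, say the $i$-th and the $j$-th. Fix the other coordinates at nearby values for which the restriction of $\ell/\rho$ is not identically zero. The corresponding slice of $\Gamma$ contains an arc on which $x_j$ is a strictly monotone function of $x_i$.

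Put $X=e^{\mathrm ix_i}$ and $Y=e^{\mathrm ix_j}$. After multiplication by a monomial, the restriction is a nonzero polynomial

$$H(X,Y)=\sum_aX^ah_a(Y),$$

whose exponents in $X$ and $Y$ lie in translates of $S_i'$ and $S_j'$. The polynomials $\partial_Y^kH$, $k<r$, vanish on the arc. They thus have a common irreducible factor that involves both variables. A root of this factor in the field of Puiseux series in $X$ is a nonconstant series $y(X)$, and it is a root of $H(X,\cdot)$ of multiplicity at least $r$.

Write $y=y_0+c_1X^\theta+(\text{higher powers})$ with $c_1\ne0$. Here either $y_0=0$ and $\theta\ne0$, or $y_0\ne0$ and $\theta>0$. Substitute $Y=y_0+X^\theta Z$ in $H$, and let $X^\mu\Phi(Z)$ be the term of lowest order in $X$. Since $(Y-y)^r$ divides $H$, the polynomial $\Phi$ is divisible by $(Z-c_1)^r$. So $\Phi$ has at least $r+1$ terms $Z^k$. Each comes from the exponent $a=\mu-\theta k$ of $X$. The set of these exponents $a$ is therefore similar to the set of these $k$.

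If $y_0=0$, the numbers $k$ lie in a translate of $S_j'$. If $y_0\neq0$, then $\theta>0$ and the minimality of $\mu$ show that $k$ is the multiplicity of $y_0$ as a root of $h_a$. Then $0\le k<N$ by Hajós's lemma. Both cases contradict (5.4). ∎

#### 5.1.4 The Fourier Modes of Smooth Networks

*Proof of Theorem 1.* Part (iii) and the formula for $\#\mathcal Z$ follow from Lemma 1 and the construction.

**Step 1: the modes in $\mathcal Z$ are missed.** Let $u\in\mathcal N\cap\mathcal W^s_p(\mathcal M_\Lambda)$ and $\xi\in\mathcal Z$. By Lemma 6,

$$
\frac{u(x)}{\rho(x)}=\frac{c_0(x)}{\rho(x)}+\sum_{\lambda\in\Lambda}c_\lambda(x)e^{\mathrm i\lambda\cdot x},
$$

where the coefficients are piecewise constant and jump only across creases. By Lemma 4, the measures $\partial_ic_0$ and $\partial_ic_\lambda$ are carried by pieces of hyperplanes $\{x_i=t\}$.

On such a piece, the jump of the right side vanishes to order $s$. The jump of $c_0/\rho$ is a function of $x_i$ alone, again by Lemma 4. Exponentials in the other $d-1$ variables are linearly independent, so the frequencies on each line parallel to $e_i$ can be treated separately. For every such line $L$ that does not pass through the origin, we get

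$$
\sum_{\lambda\in L\cap\Lambda}\lambda_i^k\,e^{\mathrm i\lambda\cdot x}\,\partial_ic_\lambda=0,\qquad0\le k<s.
$$

Put $a_\lambda=\widehat{c_\lambda}(\xi-\lambda)$. Taking the Fourier coefficient at $\xi$ gives

$$
\sum_{\lambda\in L\cap\Lambda}\lambda_i^k\,(\xi_i-\lambda_i)\,a_\lambda=0,\qquad0\le k<s.\tag{5.5}
$$

If $s\ge3$, the line through the origin carries only the three frequencies $0,\pm e_i$. A combination of these that vanishes to order three is zero, so $c_0$ is constant. If $s=2$, then $c_0$ depends only on $x_1$ by Lemma 4. In both cases $c_0/\rho$ depends only on $x_1$. Since $\xi$ has two nonzero coordinates,

$$\widehat{u/\rho}\,(\xi)=\sum_{\lambda\in\Lambda}a_\lambda .$$

By (G2), a line parallel to an axis meets at most one of the sets $B_g$, $-B_g$ and $\{0,\pm e_1,\dots,\pm e_d\}$. For $\lambda=\pm e_j$, choose $i\ne j$ with $\xi_i\ne0$. The line through $\lambda$ in direction $e_i$ contains no other frequency, so (5.5) gives $a_\lambda=0$.

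Now fix $g$. Put $a_\lambda=0$ on $B_g\setminus\Lambda_g$, and let $\omega_i(t)=\prod_{t'\in B_{g,i}}(t-t')$. Let $R$ be the polynomial of degree less than $\#B_{g,i}$ in the $i$-th variable that satisfies

$$
R(\lambda)=a_\lambda\prod_{i=1}^d(\xi_i-\lambda_i)\,\omega_i'(\lambda_i),\qquad\lambda\in B_g .
$$

On each grid line in direction $e_i$, (5.5) gives $\sum\lambda_i^kR(\lambda)/\omega_i'(\lambda_i)=0$ for $k<s$. For a univariate polynomial $h$ of degree less than $\#B_{g,i}$, the sum $\sum_{t\in B_{g,i}}h(t)/\omega_i'(t)$ is the coefficient of $t^{\#B_{g,i}-1}$ in $h$. Taking $k=0,\dots,s-1$ in turn shows that $R$ has degree at most $\#B_{g,i}-1-s$ on each such line. By interpolation, the same bound holds for its degree in the $i$-th variable.

Thus $R$ is multi-affine and depends only on the three variables of $g$. It vanishes on $B_g\setminus\Lambda_g$, and in particular at the seven points. By (G1), $R$ is a constant multiple of $q_g$. Lagrange interpolation and (5.3) now give

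$$
\sum_{\lambda\in\Lambda_g}a_\lambda=\sum_{\lambda\in B_g}\frac{R(\lambda)}{\prod_i(\xi_i-\lambda_i)\,\omega_i'(\lambda_i)}=\frac{R(\xi)}{\prod_i\omega_i(\xi_i)}=0 .
$$

The same argument applies to $-\Lambda_g$, because $q_g$ is even or odd. Hence $\widehat{u/\rho}(\xi)=0$, and this identity passes to the closure.

**Step 2: all other modes are approximated.** Let $\xi\in\mathbb Z^d\setminus\mathcal Z$, and choose $g$ with $q_g(\xi)\ne0$. We use exponential B-splines; see [19]. For small $h>0$, let $b_i$ be the convolution of the functions $e^{\mathrm i\nu t}\mathbf 1_{[0,h]}(t)$, $\nu\in B_{g,i}$, regarded as a function on the circle.

The operator $\prod_\nu(\frac{d}{dt}-\mathrm i\nu)$ maps $b_i$ to a combination of point masses at multiples of $h$. So $b_i$ has $\#B_{g,i}-1$ bounded weak derivatives, and between these knots it is a combination of the $e^{\mathrm i\nu t}$. Also $\widehat{b_i}(\xi_i)\ne0$ for small $h$. Set

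$$
v(x)=q_g(-\mathrm i\partial)\prod_{i=1}^db_i(x_i).
$$

The operator differentiates at most once in each of the three variables for which $\#B_{g,i}=s+2$, and not at all in the others. Hence $v$ has bounded weak derivatives up to order $s$, and $\widehat v(\xi)\ne0$. On each box between knots, $v$ has frequencies in $\Lambda_g$, because the operator annihilates those in $B_g\setminus\Lambda_g$.

Subdivide so that every box $K=\prod_i[t_i,t_i']$ has sides shorter than $\pi$. The function

$$
\sum_{i=1}^d\Big[\sigma\big(\rho(x)\sin(t_i-x_i)\big)+\sigma\big(\rho(x)\sin(x_i-t_i')\big)\Big]
$$

is a network. It vanishes on $K$ and is bounded below by a positive multiple of $\operatorname{dist}(x,K)$. By Lemma 7, the real and imaginary parts of $\rho v$ are networks. The number of boxes, and hence the depth, is bounded in terms of $d$ and $s$.

The same holds for $\rho(x)v(x-y)$ for every $y\in\mathbb T^d$. Since $p<\infty$, this function depends continuously on $y$ in the $\mathcal W^s_p$ norm. Integrating it against $e^{\mathrm i\xi\cdot y}$ gives a nonzero multiple of $\rho(x)e^{\mathrm i\xi\cdot x}$. Therefore $\rho\cos\xi\cdot x$ and $\rho\sin\xi\cdot x$ lie in $\mathcal N^s_p(\mathcal M_\Lambda)$. The Fejér means of $f/\rho$ converge in $\mathcal W^s_p$, so Steps 1 and 2 prove (i).

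**Step 3: local density.** Fix any $g$. By (i), the closure contains $\rho\operatorname{Re}\big(q_g(-\mathrm i\partial)\varphi\big)$ for every smooth complex $\varphi$ on $\mathbb T^d$. A nonzero constant-coefficient operator maps polynomials onto polynomials, and a polynomial on $U$ extends to a smooth function on $\mathbb T^d$. So $\mathcal N^s_p(U)$ contains $\rho$ times every real polynomial. These functions are dense in $\mathcal W^s_p(U)$, which proves (ii). ∎

### 5.2 Local Approximation

**Proof sketch of Theorem 2.** Without junctions, a jump cannot change along a crease. Each network is then locally a sum of terms that jump across a single curve, and one operator annihilates all of them. At a junction we build a smooth network supported in a cone, a curved analogue of the truncated powers of [20]. Superpositions of these networks fill the range of a nonzero differential operator, and that range is locally dense by Holmgren's theorem.

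#### 5.2.1 The Geometry of Creases

We work in a closed coordinate square. All sets defined below are globally subanalytic, and we use the following facts about such sets [21].

- They are closed under Boolean operations and projections, and they admit finite analytic cell decompositions.
- Subanalytic surjections have subanalytic sections, and subanalytic maps are analytic on the cells of a suitable decomposition.
- For nonempty $E$, the set $\overline E\setminus E$ has smaller dimension than $E$.
- Near each point, a curve is a finite union of half-branches that are $C^1$ up to that point.

A *web* is a family $t_1,\dots,t_r$ of analytic submersions to $\mathbb R$ whose differentials are pairwise independent at every point. Their level curves are called *leaves*.

**Lemma 5.** *Almost every $x\in\mathcal M^2$ has a neighborhood $\Omega$ with a web $t_1,\dots,t_r$ such that the following holds.*

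*(a) If $x$ is a junction, there are analytic maps $\Omega\ni z\mapsto\ell_{i,z}\in V$, none identically zero, such that $\sum_i\ell_{i,z}=0$ and $\ell_{i,z}$ vanishes to order $s$ on $\{t_i=t_i(z)\}$.*

*(b) If $x$ is not a junction, then $\Omega$ contains no junction, and every crease in $\Omega$ lies in a leaf.*

*Proof.* For $\ell\in V\setminus\{0\}$, let $Z_k(\ell)$ be the set where $\ell$ vanishes to order $k$. For $k\ge1$ it has dimension at most one. By analyticity and compactness of $\mathcal M^2$ and of the unit sphere of $V$, all these sets are empty once $k$ is large.

Say that a line $\tau$ is *tangent* to $Z_k(\ell)$ at $z$ if both of its unit vectors are limits of $(z'-z)/|z'-z|$ with $z'\in Z_k(\ell)$ and $z'\to z$. By the description of half-branches, this holds exactly when $Z_k(\ell)$ contains a $C^1$ arc through $z$ with tangent $\tau$. So the set $C$ of pairs $(z,\tau)$ tangent to some crease is subanalytic.

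The set $J$ of junctions is also subanalytic, since a minimal linear dependence in $V$ has at most $\dim V+1$ terms. Let $A$ be the set of $z$ for which the fiber $C_z$ is infinite. Then $A\subset J$. Almost every point is interior to $A$, to $J\setminus A$, or to the complement of $J$.

*Points outside $A$.* By cell decomposition, near almost every such point $C$ is a finite disjoint union of graphs of analytic line fields. Their first integrals form a web, and every crease lies in a leaf. If there are no line fields, take any submersion as $t_1$. This proves (b).

In the interior of $J\setminus A$, choose a nontrivial relation $\sum_i\ell_{i,z}=0$ subanalytically in $z$, allowing zero terms. It is analytic near almost every point. Each $\ell_{i,z}$ vanishes to order $s$ on an arc of its leaf, hence on the leaf by analyticity. Discarding the identically zero terms gives (a).

*Points in $A$.* Let $C^*$ be the set of $(z,\tau)$ for which there are $\ell\ne0$ and $k\ge s$ such that $\tau$ is tangent to $Z_k(\ell)$ at $z$ and $z\notin Z_{k+1}(\ell)$. Along a crease, the order of vanishing is bounded and upper semicontinuous, so it is locally constant on a dense open subset. Thus $C^*$ is dense in $C$.

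Choose $(\ell,k)$ subanalytically on $C^*$. The choice is analytic, with $k$ locally constant, on an open set $O\subset C^*$ in the three-dimensional space of pairs $(z,\tau)$, where $\dim(C\setminus O)\le2$. The fiber $(C\setminus O)_x$ is finite for almost every $x$. Hence $O_x$ is infinite for almost every $x\in A$.

Let $(x,\tau)\in O$, and choose coordinates $(y_1,y_2)$ with $x=0$ and $\tau=\mathbb R\partial_2$. Let $\ell^a$ be the element chosen at $((a,0),\tau)$. Its derivatives of order $k-1$ vanish on $Z_k(\ell^a)$. So every derivative of order $k$ that involves $\partial_2$ vanishes at $(a,0)$, and therefore $\partial_1^k\ell^a(a,0)\ne0$.

By the implicit function theorem, the curves $\{\partial_1^{k-1}\ell^a=0\}$ are analytic graphs $y_1=\psi(a,y_2)$ with $\psi(a,0)=a$. They foliate a neighborhood of $x$. Each contains an arc of $Z_k(\ell^a)$, so it lies in $Z_k(\ell^a)$.

Doing this for $\dim V+1$ different lines $\tau\in O_x$ gives a web. It comes with nowhere zero analytic maps $z\mapsto\tilde\ell_{i,z}\in V$, where $\tilde\ell_{i,z}$ vanishes to order $s$ on the $i$-th leaf through $z$. Analytic functions on a disc form an integral domain, so there is a nontrivial analytic relation $\sum_ic_i(z)\tilde\ell_{i,z}=0$. Its nonzero terms give (a). ∎

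#### 5.2.2 The Common Differential Equation

*Proof of Theorem 2(b).* Take a disc $U$ and a web as in Lemma 5(b). Let $v_1,\dots,v_n$ be a basis of $V$, and let $T_i$ be a nowhere zero analytic vector field with $T_it_i=0$. By Lemma 8 there are operators $P\ne0$ and $P_{ij}$ with

$$P\circ v_j=P_{ij}\circ T_i\qquad\text{for all }i,j.$$

Thus $P$ annihilates $V$ and every function $\ell\,\mathbf 1_{\{t_i>c\}}$ with $\ell\in V$.

Let $u\in\mathcal N$ belong to $\mathcal W^s_p(U')$, and let $z\in U'$. By Lemma 6, near $z$ the affine piece of $u$ changes only across finitely many creases issuing from $z$. These are halves of the leaves through $z$. Let $\ell_i^+$ and $\ell_i^-$ be the jumps across the two halves of the $i$-th leaf, taken in the direction of increasing $t_i$. By analyticity, both vanish to order $s$ on the whole leaf.

Going once around $z$ gives $\sum_i\pm(\ell_i^+-\ell_i^-)=0$. Since $z$ is not a junction, every term is zero. Hence near $z$

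$$u=\ell_0+\sum_i\ell_i^+\,\mathbf 1_{\{t_i>t_i(z)\}}\qquad\text{for some }\ell_0\in V.$$

So $Pu=0$ on $U'$, and this equation passes to $\mathcal N^s_p(U')$. A nonzero operator does not annihilate all test functions on $U'$, which gives the last assertion. ∎

#### 5.2.3 Density Near a Junction

*Proof of Theorem 2(a).* Take the data of Lemma 5(a). Necessarily $r\ge2$. Countably many such neighborhoods cover almost all junctions, so it suffices to prove density near almost every point of one of them.

**Step 1: affine functions that cut out the leaves.** Near a point where $\ell_{i,z}\ne0$, choose an analytic transversal $z(a)$ with $t_i(z(a))=a$. Write

$$\ell_{i,z(a)}(w)=(t_i(w)-a)^k\,\theta(a,w),$$

where $k\ge s$ and $\theta$ is analytic and not identically zero on $\{a=t_i(w)\}$. The function $\partial_a^{k-1}\ell_{i,z(a)}$ lies in $V$. It equals $(t_i(w)-a)\theta_1(a,w)$, with $\theta_1=\pm k!\,\theta$ on $\{a=t_i(w)\}$.

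Consequently, near almost every point and for all nearby $a$, the space $V$ contains the product of $t_i-a$ and a function bounded between two positive constants. We work near a point where this holds for every $i$.

**Step 2: networks supported in cones.** Choose coordinates and the signs of the $t_i$ so that $\partial_1t_i>0$. On a small neighborhood $\Omega_1$, the slopes $dy_1/dy_2$ of the $r$ families of leaves lie in disjoint intervals. Number the families by increasing slope. Let $\Omega$ be a much smaller disc about the chosen point. For $z\in\Omega$, define

$$
u_z(w)=\mathbf 1_{\{w_2>z_2\}}\sum_{i=1}^r\ell_{i,z}(w)\,\mathbf 1_{\{t_i(w)>t_i(z)\}}.
$$

Since $\sum_i\ell_{i,z}=0$, this function vanishes on $K_0=\{t_1\le t_1(z)\}$ and on $K_r=\{t_r\ge t_r(z)\}$. For $1\le i<r$ it equals $\ell_{1,z}+\dots+\ell_{i,z}$ on the sector

$$K_i=\{t_i\ge t_i(z),\ t_{i+1}\le t_{i+1}(z)\}.$$

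These sets cover $\Omega_1$, and adjacent pieces agree to order $s$. So $u_z$ has bounded weak derivatives up to order $s$.

Each pair $(t_i,t_{i+1})$ is a coordinate system. Hence, on $\Omega$,

$$\operatorname{dist}(w,K_i)\lesssim\sigma\big(t_i(z)-t_i(w)\big)+\sigma\big(t_{i+1}(w)-t_{i+1}(z)\big),$$

with a single term for $K_0$ and $K_r$. By Step 1, the right side is comparable to a network. Lemma 7 shows that $u_z$ agrees on $\Omega$ with an element of $\mathcal N$.

The map $z\mapsto u_z$ is continuous into $\mathcal W^s_p(\Omega)$, because $p<\infty$. Therefore

$$\mathcal K\varphi:=\int u_z\,\varphi(z)\,dz\ \in\ \mathcal N^s_p(\Omega)\qquad\text{for all }\varphi\in C_c^\infty(\Omega).$$

**Step 3: a differential operator with range in the closure.** Write $\ell_{i,z}=\sum_jc_{ij}(z)v_j$ in a basis of $V$. Then

$$
\mathcal K\varphi(w)=\sum_{i,j}v_j(w)\int_{\{t_i(z)<t_i(w),\ z_2<w_2\}}c_{ij}(z)\varphi(z)\,dz .
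$$

In the coordinates $(t_i,z_2)$, write $dz=J_i\,dt_i\,dz_2$ and put $D_i=J_i^{-1}\partial_{t_i}\partial_{z_2}$. For a test function $\psi$, the integral of $D_i\psi$ over the quadrant above equals $\psi(w)$.

By Lemma 8 there are operators $Q\ne0$ and $Q_{ij}$ with $c_{ij}\circ Q=D_i\circ Q_{ij}$. It follows that

$$
\mathcal KQ\varphi=P\varphi,\qquad P:=\sum_{i,j}v_jQ_{ij}.
$$

We claim that $P\ne0$. Otherwise, for each $w\in\Omega$, the function $z\mapsto u_z(w)$ is annihilated by the transpose $Q^t$. It is supported in the cone

$$\{z:\ t_1(z)\le t_1(w),\ t_r(z)\ge t_r(w)\}.$$

For $w$ in a dense open set, the principal symbol of $Q$ at $w$ is a nonzero polynomial. For such $w$, choose $a,b>0$ so that $a\,dt_1-b\,dt_r$ is noncharacteristic at $w$. The function $at_1-bt_r$ attains its maximum over the cone at $w$. By Lemma 9, $u_z(w)=0$ for almost every $z$ near $w$.

On the other hand, $u_z(w)=\ell_{1,z}(w)$ on the open set $\{z:t_1(z)<t_1(w),\ t_2(z)>t_2(w)\}$, whose closure contains $w$. By analyticity, $\ell_{1,z}(w)=0$ for all $z$. As this holds for a dense set of $w$, the map $z\mapsto\ell_{1,z}$ is identically zero. This contradiction proves the claim.

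**Step 4: density.** At almost every point of $\Omega$ the principal symbol of $P$ is a nonzero polynomial. Around such a point, take a disc $U$ with $\overline U\subset\Omega$ on whose closure a fixed covector $\eta$ is noncharacteristic.

Suppose that a continuous functional on $\mathcal W^s_p(U)$ vanishes on $\mathcal N^s_p(U)$. It defines a distribution $\mu$ on $\Omega$ supported in $\overline U$, and $P^t\mu=0$ by Step 3. If $\mu\ne0$, a point of its support that maximizes $\eta\cdot w$ contradicts Lemma 9. So the functional vanishes on restrictions of smooth functions, which are dense in $\mathcal W^s_p(U)$. The Hahn–Banach theorem completes the proof. ∎

## Appendix: Auxiliary Lemmas and Proofs

### A.1 Piecewise Structure of Networks

**Lemma 6.** *Let $u\in\mathcal N$. There are a proper analytic subset $Z\subset\mathcal M^d$ and a locally constant map $\mathbf u:\mathcal M^d\setminus Z\to V$, with finitely many values, such that $u$ agrees with $\mathbf u(x)$ near each $x\notin Z$. The distributional gradient of $\mathbf u$ is carried by the part of $Z$ that is an analytic hypersurface. There it equals the jump of $\mathbf u$ times the unit normal times surface measure. If $u\in\mathcal W^s_1(U)$, then inside $U$ each jump vanishes to order $s$ on its hypersurface.*

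*Proof.* There are finitely many distinct $\ell_j\in V$ such that $u$ equals one of them at each point. Let $Z$ be the union of the zero sets of their differences. By continuity, $u$ equals a single $\ell_j$ on each component of the complement of $Z$.

Outside a compact set $Z'$ of dimension at most $d-2$, the set $Z$ is an analytic hypersurface of finite area. The gradient formula off $Z'$ follows by integration by parts. Since $Z'$ has zero $(d-1)$-dimensional measure, there are cutoff functions equal to one near $Z'$ whose supports shrink to $Z'$ and whose gradients tend to zero in $L_1$. As $\mathbf u$ is bounded, $Z'$ contributes no further term.

Finally, the derivatives of order less than $s$ of a function in $\mathcal W^s_1$ have the same trace from both sides of a hypersurface. ∎

The next lemma is a form of McShane's extension formula.

**Lemma 7.** *Let $u$ be Lipschitz on a finite union $\bigcup_jK_j\subset\mathcal M^d$, with $u=\ell_j\in V$ on $K_j$. Let $\Omega\subset\bigcup_jK_j$. Suppose that $g_j\in\mathcal N$ vanishes on $K_j\cap\Omega$ and satisfies $g_j\ge c\operatorname{dist}(\cdot,K_j)$ on $\Omega$, with $c>0$. Then for large $C$,*

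$$u=\max_j(\ell_j-Cg_j)\quad\text{on }\Omega.$$

*In particular, $u$ agrees on $\Omega$ with an element of $\mathcal N$.*

*Proof.* The Lipschitz function $\ell_j-u$ vanishes on $K_j$. So $\ell_j-u\le Cg_j$ on $\Omega$ for large $C$, with equality on $K_j\cap\Omega$. ∎

### A.2 Differential Operators

Operators here are linear, with analytic coefficients on a connected open subset of $\mathbb R^2$. The first lemma is Ore's condition, with its standard counting proof.

**Lemma 8.** *Given operators $A_1,\dots,A_\nu$ and nonzero operators $D_1,\dots,D_\nu$, there are operators $Q\ne0$ and $Q_j$ with $A_jQ=D_jQ_j$ for all $j$. Likewise, there are $P\ne0$ and $P_j$ with $PA_j=P_jD_j$ for all $j$.*

*Proof.* Let the given operators have order at most $m$. Look for $Q$ and $Q_j$ in the form $\sum_{|\alpha|\le n}\partial^\alpha\circ q_\alpha$, with the coefficients on the right. The equations are then linear in the coefficients over the integral domain of analytic functions. There are $(\nu+1)\binom{n+2}2$ unknowns and at most $\nu\binom{n+m+2}2$ equations, so a nontrivial solution exists for large $n$.

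If $Q=0$, then $D_jQ_j=0$, and comparing principal symbols gives $Q_j=0$ for all $j$. Hence $Q\ne0$. The second statement follows by transposition. ∎

**Lemma 9** (Holmgren's theorem [22, Theorem 8.6.5]). *Let $\mu$ be a distribution with $P\mu=0$. Let $\phi$ be a smooth real function such that $\phi\le\phi(w)$ on $\operatorname{supp}\mu$ near $w$. If $d\phi(w)\ne0$ and the principal symbol of $P$ does not vanish at $(w,d\phi(w))$, then $\mu=0$ near $w$.*
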